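# Feedback Equilibria in Dynamic Spectrum Leasing with Two Sellers: A Sharp Threshold in the Leasing Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two primary networks lease finite stocks of spectrum at a common linear price. They compete during Epoch II, and the seller with the later deadline is alone during Epoch III. Existing solutions fix both leasing schedules in advance. This paper asks, in continuous time, whether an equilibrium exists when each seller can react to the remaining stocks. We consider regular feedback rules, which are Lipschitz in the square roots of the stocks and satisfy a matching Lipschitz bound in time. If Epoch III is longer than Epoch II, a regular feedback equilibrium exists for every stock of the earlier seller, provided that the stock of the later seller is small. If Epoch III has positive length but is shorter than Epoch II, none exists for any positive stocks. The threshold also appears in the exhaustible-resource duopoly with linear demand. There, a regular equilibrium exists for small stocks when the ratio of the discount rates exceeds two, and none exists when the ratio is slightly below two.

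## I. Introduction

A primary network with idle spectrum has to decide how fast to lease it. An early lease earns rent for longer, but a large offer depresses the price. With two sellers, the best pace also depends on the spectrum that the rival still holds.

The work of Fan, Chen, Jiang, An, Yang and Xing [1] models this problem for two sellers with staggered leasing periods. It finds the Nash equilibria of the game in which each seller picks a whole schedule. These are *open-loop* equilibria. In a *feedback* equilibrium, the offers depend on the remaining stocks and are optimal from every state. This is the relevant concept when sellers can infer each other's stocks, as they can in [1], and cannot commit.

Open-loop equilibria are well understood. The game of the overlap period in [1] is a splittable congestion game on parallel links, for which uniqueness [2] and polynomial-time computation [3] are known. The work in [4] treats open-loop oligopoly for exhaustible resources.

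Much less is known about feedback equilibria. The work in [5] identifies special cases, such as isoelastic demand with zero costs, in which the two concepts agree. The work in [6] obtains feedback equilibria when extraction is limited by rising costs instead of hard stock constraints, and [7] obtains them for a cartel facing a competitive fringe. With two periods, a pure subgame-perfect equilibrium may fail to exist [8]. The closest works are [9] and [10]. They formulate the Hamilton–Jacobi systems for continuous-time competition with finite stocks and study them by expansions and numerically. Such systems are typically ill posed in more than one state dimension [11]. We know of no published existence theorem for feedback equilibria of the deterministic continuous-time duopoly with linear demand and two finite stocks.

This paper makes three contributions.

1) When Epoch III is longer than Epoch II and the later seller's stock is small, we construct an exact feedback equilibrium. It covers the whole leasing period and every stock of the earlier seller.

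2) When Epoch III has positive length but is shorter than Epoch II, we prove that no equilibrium exists in the same class of regular rules. So the condition on the epochs is sharp.

3) For exponential discounting and small stocks, we prove existence when the ratio of the discount rates exceeds two, and nonexistence of regular equilibria just below that ratio.

The tools are classical: rescaling, the hodograph transformation, the Cauchy–Kovalevskaya theorem and its Fuchsian form [12], [13], and Carleman's method for unique continuation [14].

Section II gives the model and the main theorem. Section III studies a self-similar solution on which both parts of the theorem rest. Sections IV and V prove existence and nonexistence. Section VI treats exponential discounting and compares with the open-loop solution, and Section VII concludes.

## II. System Model and Problem Formulation

### A. The Leasing Game

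We use the continuous-time form of the model in [1], starting when both sellers are present. Epoch II is $[0,T]$ and Epoch III is $[T,T+E]$, with $T,E>0$. Seller 1's period ends at $T$ and seller 2's at $T+E$. (This reverses the numbering in [1].)

The stocks are $x\in[0,Q_1]$ and $y\in[0,Q_2]$. They fall at the leasing rates $a_1,a_2\ge0$. The unit price is $C_0-C_1(a_1+a_2)$, and we choose units so that $C_0=C_1=1$. A lease lasts until its seller's deadline. So seller $i$ earns $\int w_i(1-a_1-a_2)a_i\,dt$, where
$$w_1=T-t,\qquad w_2=T+E-t .$$
Integration by parts shows that a seller's revenue from time $t$ equals $w_i(t)$ times its stock, minus the *loss*
$$J_1=\int_t^{T}\big[x+w_1a_1(a_1+a_2)\big],\qquad J_2=\int_t^{T+E}\big[y+w_2a_2(a_1+a_2)\big].\tag{1}$$
Each seller minimizes its loss.

A lone seller keeps its marginal revenue $w(1-2a)$ constant. With stock $wY$, it leases at the rate $m(Y)$ determined by
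$$Y=\Lambda(m):=m+\tfrac12(1-2m)\log(1-2m)=m^2+O(m^3)\tag{2}$$
if $Y<1/2$, and at the rate $m=1/2$ otherwise. Its loss is $w^2M(Y)$, where $M(0)=0$, $M'=2m$ and $Y-2M+YM'=m^2$. Seller 2 follows this rule in Epoch III.

### B. Feedback Equilibria

A rule $\varphi_i\ge0$ on $[0,T)\times[0,Q_1]\times[0,Q_2]$ is *regular* if it vanishes when seller $i$ has no stock and, on each compact time interval, there is an $L$ with
$$|\varphi_i(t,x,y)-\varphi_i(t',x',y')|\le L\Big(|\sqrt x-\sqrt{x'}|+|\sqrt y-\sqrt{y'}|+(\sqrt x+\sqrt y)|t-t'|\Big).\tag{3}$$
Square roots are needed even for the monopoly rule (2). Regular rules generate unique paths, since they are locally Lipschitz in positive stocks and an empty stock stays empty.

A pair of regular rules is a *regular feedback equilibrium* if, from every $(t,x,y)$, neither seller can lower its loss by any feasible measurable rate while the rival follows its rule.

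**Theorem 1.**

(a) *If $E>T$, there is a $\delta>0$ such that a regular feedback equilibrium exists for every $Q_1$ and every $Q_2\le\delta$.*

(b) *If $0<E<T$, no regular feedback equilibrium exists for any $Q_1,Q_2>0$.*

Remark: To see where the threshold comes from, give seller 2 a negligible stock. Seller 1 then has a constant marginal revenue $\lambda$ and sells out when $w_1=\lambda$. Seller 2 earns $w_2(1+\lambda/w_1)/2$ by leasing a unit now, and $\lambda+E$ by waiting for the sellout. The difference is $(w_1-\lambda)(1-E/w_1)/2$. So seller 2 is willing to wait exactly when $w_1\le E$.

### C. The Game Near Exhaustion

Put $\varepsilon=w_1/w_2$, $X=x/w_1$ and $Y=y/w_2$. During Epoch II, $\varepsilon$ falls from $T/(T+E)$ to $0$. Thus $E>T$ means that $\varepsilon<1/2$ throughout.

Small stocks lead to a *limit game* in which $\varepsilon$ is constant, as Lemma 5 will show. Its dynamics are $dX/dt=-a_1$ and $dY/dt=-\varepsilon a_2$, and its losses are
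$$F=\int_0^\infty[X+a_1(a_1+a_2)],\qquad H=\varepsilon\int_0^\infty[Y+a_2(a_1+a_2)].$$
Where both equilibrium rates $q_1,q_2$ are positive, its Hamilton–Jacobi equations are
$$\begin{aligned}&F_X=2q_1+q_2,&&\varepsilon F_Y=\alpha,&&X=q_1^2+\alpha q_2,\\&H_Y=q_1+2q_2,&&H_X=\varepsilon\beta,&&Y=q_2^2+\beta q_1 .\end{aligned}\tag{4}$$
Eliminating $F$ and $H$ gives a first-order system for $(q_1,q_2)$:
$$\alpha_X=\varepsilon(2q_1+q_2)_Y,\qquad (q_1+2q_2)_X=\varepsilon\beta_Y.\tag{5}$$
Up to row factors, its symbol at a covector $(\xi_1,\xi_2)$ is
$$\begin{pmatrix}2q_1\xi_1+2\varepsilon q_2\xi_2&\alpha\xi_1+\varepsilon q_2\xi_2\\ q_1\xi_1+\varepsilon\beta\xi_2&2q_1\xi_1+2\varepsilon q_2\xi_2\end{pmatrix}.\tag{6}$$

Let $A=\alpha/q_1$, $B=\beta/q_2$ and $\omega=\varepsilon q_2X/(q_1Y)$, and define
$$\Theta=(7-AB)^2-4(4-A)(4-B),\qquad \Gamma=4(1-\omega)^2+(\omega-A)(1-B\omega).\tag{7}$$
The determinant of (6) is a quadratic form in $(q_1\xi_1,\varepsilon q_2\xi_2)$ with discriminant $\Theta$. So (5) is hyperbolic where $\Theta>0$ and elliptic where $\Theta<0$. At a normal to a ray through the origin, the determinant equals $(q_1\xi_1)^2\Gamma$.

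## III. The Self-Similar Solution

### A. Reduction to an Ordinary Differential Equation

We seek a solution of (5) that is homogeneous of degree $1/2$, and we use $n=q_1/q_2$ as the variable. On the line $q_2=1$,
$$X=n(n+A),\qquad Y=1+nB,\qquad \omega=\varepsilon(n+A)/(1+nB).$$

Equations (5) say that $\varepsilon(2q_1+q_2)dX+\alpha\,dY$ and $\varepsilon\beta\,dX+(q_1+2q_2)dY$ are closed. If $g_1,g_2$ are homogeneous of degrees 1 and 2 in $(q_1,q_2)$, then on this line
$$dg_1\wedge dg_2=(2g_1'g_2-g_1g_2')\,dn\wedge dq_2 .$$
Writing a dot for $n\,d/dn$, we obtain
$$k_1\dot A-nA(\dot B-B)=f,\qquad \varepsilon B\dot A+k_2(\dot B-B)=-K,\tag{8}$$
where $\mu=1-2\varepsilon$ and
$$\begin{aligned}k_1&=2-\varepsilon+2n(B-\varepsilon),& k_2&=2+\mu n-2\varepsilon A,\\ f&=2\varepsilon n(1-A)-(2-\varepsilon)A,& K&=(4-\varepsilon A)B-2 .\end{aligned}$$
With $\Delta=k_1k_2+\varepsilon nAB$, this is
$$\Delta\dot A=k_2f-nAK,\qquad \Delta(\dot B-B)=-k_1K-\varepsilon Bf.\tag{9}$$

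We use the Briot–Bouquet theorem (see [13]). It states that an analytic system $nz'=g(n,z)$ with $g(0,z_0)=0$ has a unique analytic solution through $z_0$ if no eigenvalue of $g_z(0,z_0)$ is a positive integer. The solution is analytic in parameters.

At $n=0$ and $(A,B)=(0,1)$, both eigenvalues are $-1$. From now on $(A,B)$ denotes this solution. It begins with
$$A=\frac{\varepsilon n}{2-\varepsilon}+O(n^2),\qquad B=1+\Big(\mu-\frac{2\varepsilon^2}{2-\varepsilon}\Big)\frac n4+O(n^2).\tag{10}$$

Let $r=\sqrt{X/Y}$. Substituting (9) into
$$X'Y-XY'=2n+A-nAB+Y\dot A-X(\dot B-B)$$
gives the identity
$$\frac{d(r^2)}{dn}=\frac{2n\Gamma}{\Delta}.\tag{11}$$
So while $X,Y,\Gamma,\Delta>0$, we obtain a solution $q^0$ of (5) in a sector adjoining the axis $X=0$. We call it the *self-similar solution*. The functions $q_1^0/\sqrt X$ and $q_2^0/\sqrt Y$ are analytic in $r$, with values $\sqrt{1-\varepsilon/2}$ and $1$ at $r=0$.

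### B. The Case $\varepsilon\le1/2$

**Lemma 1.** *For $0\le\varepsilon\le1/2$, the solution exists for all $n>0$, with $0\le A<1$, $B>1-A/3$, $\Delta>0$ and $\Gamma>0$.*

*If $\varepsilon<1/2$, then $r$ tends to a finite limit $r_0$, and $q^0$ extends analytically past $r_0$. On $[0,r_0]$, both $q_1^0/\sqrt X$ and $\Gamma$ are positive, and $q_2^0$ has a simple zero at $r_0$.*

*Proof.* For $\varepsilon=0$ the solution is $A=0$, $B=1+n/4$. For $\varepsilon>0$, (10) shows that it enters the region $0<A<1$, $B>1-A/3$. On the closure of this region,
$$k_1\ge\tfrac32+\tfrac n3,\qquad k_2\ge1+\mu n,\qquad \tfrac13\le K\le4B,$$
so $\Delta>0$. By (9), $\dot A>0$ at $A=0$ and $\dot A<0$ at $A=1$.

On the line $B=1-A/3$, put $g=k_2B-K=A(\frac23-\varepsilon B)+\mu nB\ge0$. Then
$$\Delta(\dot B+\dot A/3)=(k_1+nA/3)\,g+(k_2/3-\varepsilon B)(f-nAB).$$
On this line we also have
$$k_1+nA/3\ge2-\varepsilon+nB,\qquad k_2/3-\varepsilon B\ge0,\qquad f-nAB\ge-A(2-\varepsilon+nB).$$
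Therefore
$$\Delta(\dot B+\dot A/3)\ge(2-\varepsilon+nB)\big[\tfrac23\varepsilon A^2+\mu n(B-A/3)\big]>0,$$
and the solution cannot leave the region.

Since $|f|\le3k_1$, (9) gives $|\dot B-B|\le6B/(1+\mu n)$. Hence the solution is global. If $\mu>0$, the same bound shows that $B/n$ has a finite positive limit.

Next, the bounds on $A$ and $B$ give $\omega<3/4$. If $B\omega\le1$, then $\Gamma\ge(1-\omega)(3-4\omega)>0$. If $B\omega>1$, the formula for $\omega$ gives $AB>1$ and then $\omega<A$, so again $\Gamma>0$.

Finally, let $\mu>0$, $\nu=1/n$ and $\tilde B=B/n$. Equations (9) become
$$\frac{dA}{d\nu}=-\frac{\nu^2(k_2f-nAK)}{\nu^3\Delta},\qquad \frac{d\tilde B}{d\nu}=\frac{\nu^3(k_1K+\varepsilon Bf)}{\nu^3\Delta}.$$
The numerators and the denominator are polynomials in $(\nu,A,\tilde B)$. At $\nu=0$ the denominator is $2\mu\tilde B>0$, so the solution extends analytically through $\nu=0$. There $r^2=1/\tilde B$ and $\Gamma=4-(1-\varepsilon)A>0$, and (11) gives $dr/d\nu\ne0$. Since $\nu=q_2/q_1$, the zero of $q_2^0$ is simple. ∎

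### C. The Case of $\varepsilon$ Slightly Above $1/2$

Let $B_*=(\sqrt{65}-1)/8\approx0.8828$ and $A_*=1/(1+B_*)\approx0.5311$. This pair is the only positive solution of
$$A(1+B)=1,\qquad AB=4(1-B).$$

**Lemma 2.** *Let $\varepsilon=1/2$. Then $(A,B)\to(A_*,B_*)$ as $n\to\infty$, and $\dot\Theta<0$ at every zero of $\Theta$.*

*Proof.* *Convergence.* Let $\Phi=\frac12(\log A-A-AB)+2(\log B-B)$. Multiply the equations in (8) by $\dot A/(2nA)$ and $\dot B/B$, and add them:
$$\dot\Phi=\frac{2B-1}{2A}\dot A^2+\frac{2-A}{B}\dot B^2+\frac3{4n}\Big(\frac{\dot A^2}{A}+\dot A\Big).$$
The last term is at least $-3/(16n)$. The function $\Phi$ is bounded above and has compact superlevel sets in the positive quadrant. So for $n\ge1$ the solution stays in a compact set, and $\dot A^2+\dot B^2$ is integrable in $\log n$. This sum also has a bounded derivative, so it tends to zero. By (8), the only possible limit point is $(A_*,B_*)$.

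*Two bounds.* First, $A<2/3$. Indeed, at $A=2/3$ we have $K>23/27$ and $k_2f<4n/9$, so $\dot A<0$.

Second, $A<n/(3+n)$. This holds initially, because $A=n/3-2n^2/9+O(n^3)$. At a first contact we would have $n=3A/(1-A)$, $f=3A/2$ and $nK>A$. Then
$$\Delta\dot A<\tfrac32A(2-A)-A^2\le\tfrac12A(2-A)(3-A)\le A(1-A)\Delta .$$
The dotted derivative of $n/(3+n)$ at the contact is $A(1-A)$, so a contact is impossible.

*Zeros of $\Theta$.* Put $\gamma=1-B$ and $\chi=\gamma/(1-A)$, so that $\chi<2/3$. We have
$$\Theta=(1-A)^2-2\gamma(1-A)(8-A)+A^2\gamma^2 .$$
At a zero, $\chi(16-2A-A^2\chi)=1$. This gives $1/16<\chi<0.07$ and then $\chi<0.0684$. Moreover $\Theta_\gamma<0$ and $\dot\Theta=\Theta_\gamma(\dot\gamma+\vartheta\dot A)$, where
$$\vartheta=\frac{2-\chi(18-4A+2A\gamma)}{16-2A-2A^2\chi}.$$
The numerator is positive and at most $14/(16-2A)$, and the denominator exceeds $14.6$. Hence $0<\vartheta<1/15$.

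By (9), $\Delta\dot\gamma=nG_1-3\gamma$ and $\Delta\dot A=nG_2-\frac32A(2-A)$, where
$$\begin{aligned}G_1&=\tfrac12B(1-A-A\gamma)-2\gamma(1-2\gamma)\ge(1-A)\big[\tfrac12-\tfrac14\chi(9+A)\big]>\tfrac13(1-A),\\ G_2&=(2-A)(1-A)-AK\ge2-5A+\tfrac32A^2\ge-2(1-A).\end{aligned}$$
Thus $G_1+\vartheta G_2>0$. Using $n>3A/(1-A)$, we get
$$\frac{\Delta(\dot\gamma+\vartheta\dot A)}{3A}>\frac13-\frac\gamma A+\vartheta\,\frac{1-\frac72A+A^2}{1-A}.$$
For $A\le0.31$, the last term is nonnegative and $\gamma<A/3$. For $0.31<A<2/3$, the last term exceeds $-8/45$ and $\gamma/A<0.153$. The right side is positive in both cases. ∎

**Lemma 3.** *There is an $\eta\in(0,1/2)$ such that, for $1/2<\varepsilon<1/2+\eta$, the solution $q^0$ exists and is positive on the whole open quadrant. It has $\Gamma>0$, and $d\Theta/dr<0$ at every zero of $\Theta$. For each $X>0$, $q_2^0(X,Y)$ has a positive limit as $Y\downarrow0$.*

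*Proof.* Now $\mu<0$. Put $N=\mu n$. Divide the first equation of (8) by $n$ and drop terms of order $1/n+|\mu|$ from the coefficients. This leaves
$$\begin{aligned}(2B-1)\dot A-A(\dot B-B)&=1-A,\\ \tfrac12B\dot A+(2+N-A)(\dot B-B)&=2-(4-\tfrac12A)B .\end{aligned}\tag{12}$$
System (12) has the exact solution
$$\hat A=A_*,\qquad \hat B=B_*(1+N/N_*),\qquad N_*=4-A_*/2 .$$
Along this solution, three strict inequalities hold for $0\le\hat B\le B_*$, and hence slightly beyond $\hat B=0$.

- The limit of $\Delta/n$ is $(2\hat B-1)(N_*\hat B-2)/B_*+A_*\hat B/2$, which is positive. Its first term is negative only for $0.5<\hat B<0.54$, and there it exceeds $-0.01$.
- The limit of $Y^2\Gamma/n^2$ is $(2\hat B-1)^2+\hat B(1-2A_*\hat B)/4$. It is positive because $2A_*B_*<1$.
- $\Theta<0$, because $\Theta(A_*,\cdot)$ is convex and is negative at $0$ and at $B_*$.

We claim that the true solution follows $(\hat A,\hat B)$. At $N=0$, divide the rows of (12) by $2A$ and $B$. The system becomes $\mathsf S\dot z=\nabla\Phi(z)$ for $z=(A,B)$. At $(A_*,B_*)$, the symmetric part of $\mathsf S$ is positive definite and the Hessian of $\Phi$ is negative definite. So this point is linearly asymptotically stable. For some $N_0>0$, nearby solutions of (12) therefore contract in a fixed quadratic norm while $|N|\le N_0$.

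Choose $n_0$ large and then $|\mu|$ small. By Lemma 2 and continuity in $\varepsilon$, the true solution is arbitrarily close to $(\hat A,\hat B)$ at $n_0$. The dropped terms are uniformly small for $n\ge n_0$, so contraction keeps it close until $|N|=N_0$. The remaining range of $\log n$, up to slightly beyond $|N|=N_*$, has fixed length. Continuous dependence on that range proves the claim.

It follows that $1+nB$ has a first zero $\hat n<\infty$. The conditions $X,\Delta,\Gamma>0$ and the condition on $\Theta$ hold on $(0,n_0]$ by Lemmas 1 and 2 and continuity. They hold on $[n_0,\hat n)$ by the claim and the three inequalities. By (11), $r$ increases from $0$ to $\infty$. Finally, $q_2^0/\sqrt X=(n(n+A))^{-1/2}$ has a positive limit at $\hat n$. ∎

Remark: For $\varepsilon<1/2$, the self-similar solution ends on a ray beyond which seller 2 can wait. For $\varepsilon$ just above $1/2$, it requires seller 2 to lease at a positive rate from an empty stock.

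## IV. Existence when Epoch III Is Longer than Epoch II

Let $E>T$ and $\bar\varepsilon=T/(T+E)<1/2$. We solve the Hamilton–Jacobi equations in two regions and then verify the equilibrium.

### A. The Region Where Both Sellers Lease

Write $J_1=w_1^2F$ and $J_2=w_2^2H$, with $H=M(Y)+\varepsilon G$. Here $F$ and $G$ are functions of $(\varepsilon,X,Y)$. Since $d\varepsilon/dt=-(1-\varepsilon)/w_2$, the equations for the losses (1) are
$$\begin{aligned}&F_X=2q_1+q_2,&&X-2F+XF_X-q_1^2-\varepsilon(q_2-Y)F_Y-\varepsilon(1-\varepsilon)F_\varepsilon=0,\\&H_Y=q_1+2q_2,&&Y-2H+YH_Y-q_2^2-(q_1-X)G_X-(1-\varepsilon)H_\varepsilon=0 .\end{aligned}\tag{13}$$
In this section we use $m=m(Y)$ and $r=\sqrt X/m$ as coordinates, and put
$$F=Xm(1+z_1),\quad G=Xm(1+z_2),\quad q_1=mru,\quad q_2=m(1+rp).$$

**Lemma 4.** *There are an $m_0>0$ and a positive analytic function $r^*(m,\varepsilon)$ such that (13) has a solution with $z_1,z_2,u,p$ analytic near the compact set*
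$$0\le\varepsilon\le\bar\varepsilon,\qquad 0\le m\le m_0,\qquad 0\le r\le r^*(m,\varepsilon).$$
*On this set $u>0$. The function $1+rp$ is positive for $r<r^*$ and zero at $r^*$.*

*Proof.* Let $\theta=r\partial_r$ and
$$D_i=\frac{m}{\Lambda'(m)}\big(1+z_i+m\partial_mz_i-\theta z_i\big).$$
After the monopoly equation is subtracted, (13) becomes
$$\begin{aligned}(2+\theta)z_1&=2r(2u+p),& u^2+\varepsilon(1+rp)D_1&=1+mR_1,\\ (u-mr)(2+\theta)z_2&=-2r(p^2+\varepsilon D_2+mR_2),& u+2p&=\varepsilon rD_2 .\end{aligned}\tag{14}$$
The $R_i$ are analytic in $(r,m,\varepsilon,u,p,z,D)$ and affine in $z_\varepsilon$. In particular, $z_m$ and $z_\varepsilon$ enter only through $mz_m$ and $mz_\varepsilon$.

At $m=0$, (14) is the homogeneous form of (4). Lemma 1 supplies a solution $z^0(r,\varepsilon)$, through $F=\int_0^X(2q_1^0+q_2^0)$ and $G=\int_0^X\beta$.

Along $z^0$ we can solve (14) for $(\theta z,u,p)$ by the implicit function theorem. At $r=0$ the Jacobian is triangular and invertible, since $u=\sqrt{1-\varepsilon/2}$. For $0<r\le r_0$, perturb $\nabla F$ and $\nabla G$ along the normal to the ray and eliminate these two perturbations. What remains is the matrix (6), which is invertible because $\Gamma>0$. Thus (14) is equivalent to
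$$(2+\theta)z=r\,\Psi(r,m,\varepsilon,z,mz_m,mz_\varepsilon)$$
with $\Psi$ analytic.

Fix $\varepsilon_0\in[0,\bar\varepsilon]$. There is a unique formal power series solution at $(0,0,\varepsilon_0)$ that vanishes at $r=0$. Its recursion is that of the Cauchy problem $z_r=\Psi$, except that the coefficient of $r^j$ is divided by $j+2$ instead of $j$. So the usual Cauchy–Kovalevskaya majorant proves convergence. At $m=0$ the sum is $z^0$.

Suppose the solution has been continued to a neighborhood of $[0,r_1]\times\{0\}\times\{\varepsilon_0\}$. Substitute $m=h\tilde m$ and $\varepsilon=\varepsilon_0+h\tilde\varepsilon$. The operators $m\partial_m$ and $m\partial_\varepsilon$ keep their form. Hence the equation for $z-z^0$ has analytic bounds independent of small $h$, uniformly for $r_1$ in compact subsets of $(0,r_0]$. Its data at $r_1$ vanish at $m=0$, so they are $O(h)$ on a fixed polydisc.

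The radius of existence in the Cauchy–Kovalevskaya theorem depends only on such bounds [12]. Taking $h$ small, we extend the solution by a step in $r$ that does not depend on $r_1$. At $m=0$ it still equals $z^0$, by uniqueness for ordinary differential equations. Finitely many steps pass $r_0$.

Finitely many neighborhoods cover $[0,\bar\varepsilon]$, and the solutions agree on overlaps by analyticity. The simple zero in Lemma 1 gives $r^*$ and the stated signs. ∎

### B. The Region Where Seller 2 Waits

Let $0<y\le\delta$ with $\delta$ small, and write $w=w_1$. On the boundary $r=r^*$, let $\tau\in[0,T]$ denote the value of $w$. The boundary values $q^*,X^*,J_2^*$ of $q_1,X,J_2$ are respectively $\sqrt y$, $y$ and $y^{3/2}$ times analytic functions of $(\tau,\sqrt y)$, and $q^*\ge c\sqrt y$.

On this boundary, (14) gives $u^2=1+O(m)$. Hence $X^*-\Lambda(q^*)=O(y^{3/2})$.

Put $\lambda=\tau(1-2q^*)$. For small $\delta$ this is an analytic change of the parameter $\tau$, and
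$$D(\lambda,y):=\tau\big(X^*-\Lambda(q^*)\big)=\lambda y^{3/2}d(\lambda,\sqrt y)$$
with $d$ analytic.

Beyond the boundary, let $q_2=0$ and let seller 1 keep marginal revenue $\lambda$. The path that reaches the boundary at $\tau$ is
$$q_1=\tfrac12(1-\lambda/w),\qquad x=w\Lambda(q_1)+D(\lambda,y),\qquad w\ge\tau .$$
Along these paths,
$$X=\Lambda(q_1)+(1-2q_1)\,y^{3/2}\,d\big(w(1-2q_1),\sqrt y\big).\tag{15}$$
For $q_1\ge q^*(w,y)$, the derivative of the right side in $q_1$ is at least $2q_1-O(y^{3/2})\ge q_1$. So (15) determines $q_1$ for $X^*\le X\le1/2$. The paths foliate this region and cross the boundary transversally. For $X\ge1/2$, put $q_1=1/2$ and $\lambda=\tau=0$. For $y=0$, use the monopoly rule.

The resulting rules are continuous and regular. In the first region this follows from Lemma 4. In the second, $X$ is comparable to $q_1^2$, and (3) follows by differentiating (15).

Define $J_1$ and $J_2$ by integrating the running losses along the paths. The paths are the characteristics of
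$$\partial_tJ_1+x-(\partial_xJ_1)^2/(4w)=0 .$$
The boundary data satisfy this equation, because $q_2=0$ there. So $J_1$ solves it, with $\partial_xJ_1=2wq_1$. Also
$$J_2=y(w-\tau)+J_2^*(\tau,y),\qquad \partial_tJ_2+y-q_1\partial_xJ_2=0 .$$

Both functions are $C^1$ across $r=r^*$, since their values and their derivatives along the transversal paths agree there. They are also $C^1$ across $X=1/2$. Indeed, as $\lambda\downarrow0$, the first derivatives of $\tau$ tend to zero. So does $\partial_yJ_1$, which is constant along each path.

**Lemma 5a.** *For small $\delta$, $\partial_yJ_2\le w_2q_1$ throughout the waiting region.*

*Proof.* Follow one path with $\lambda>0$, and let $S(w)=(w+E)q_1-\partial_yJ_2$. By (13), $S(\tau)=0$. Regard $\tau$ as a function of $(\lambda,y)$. Up to terms that are constant along the path,
$$S(w)=-\tfrac12\Big(w+\frac{E\lambda}{w}\Big)-(\partial_\tau J_2^*-y)\,\tau_\lambda\,\lambda_y,\qquad \lambda_y=\frac{2D_y}{\log(w/\lambda)-2D_\lambda}.$$
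Here $\lambda_y$ is taken at fixed $(t,x)$.

The last denominator is at least $c\sqrt y$, and $D_y=O(\lambda\sqrt y)$. So the derivative of $\lambda_y$ along the path is $O(y^{-1/2})$. Its coefficient in $S$ is $O(y)$ and is constant along the path. Consequently
$$S(w)=\frac{w-\tau}{2}\Big(\frac{E(1-2q^*)}{w}-1+O(\sqrt y)\Big).$$
This is nonnegative for small $\delta$, because $w\le T<E$.

For $X\ge1/2$, the claim reads $w+EM'(y/E)\le(w+E)/2$. It holds for the same reason. ∎

### C. Proof of Theorem 1(a)

The functions $J_i$ are $C^1$ for $t<T$ and $x,y>0$. At each such point, $q_i$ minimizes seller $i$'s running loss plus the total time derivative of $J_i$ over $a_i\ge0$, and the minimum is zero. For seller 2 in the waiting region, this follows from Lemma 5a. In every other case it is the first-order condition for a convex quadratic.

The $J_i$ extend continuously to $x=0$, $y=0$ and $t=T$. There $J_i$ is zero for a seller with no stock or no time left, and it is the monopoly loss for a seller left alone. On the axes the rules are the monopoly rules.

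Integrate along any unilateral deviation until one of these boundaries is reached. The deviator's loss is at least $J_i$, with equality when it follows $q_i$. So the rules form a regular feedback equilibrium. ∎

## V. Nonexistence when Epoch III Is Shorter than Epoch II

Suppose that $0<E<T$ and that a regular feedback equilibrium exists. Since $\varepsilon$ starts above $1/2$ and falls to $0$, there is a time $t_0$ at which $1/2<\varepsilon<1/2+\eta$. Fix this $\varepsilon$. We will show that the rescaled equilibrium is $q^0$.

### A. Passing to the Limit Game

We say that a loss function satisfies *dynamic programming* (DP) if its value is at most the running loss of any bounded unilateral deviation over a finite time, plus its value at the endpoint. Equality is required when there is no deviation.

**Lemma 5.** *There are rules $q_1,q_2\ge0$ for the limit game that are Lipschitz in $(\sqrt X,\sqrt Y)$ on the whole quadrant and vanish with the seller's own stock. Their losses $F,H$ are continuous, satisfy DP, and obey*
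$$F\le CX(\sqrt X+\sqrt Y),\qquad H\le CY(\sqrt X+\sqrt Y).$$

*Proof.* With the $w_i$ evaluated at $t_0$, set $x=h^2w_1X$, $y=h^2w_2Y$ and $t=t_0+hw_1\sigma$. Divide the rates by $h$ and $J_i$ by $h^3w_i^2$.

By (3), as $h\downarrow0$ a subsequence of the rescaled rules converges locally uniformly to rules that do not depend on $\sigma$. Paths converge on bounded time intervals, because the limit paths are unique. So do their running losses.

A seller can sell out at a constant rate equal to the square root of its scaled stock. This gives the stated bounds for the rescaled losses on every compact set, once $h$ is small, with one constant $C$.

Stocks decrease and running losses are nonnegative. Hence, from a bounded set, both equilibrium stocks are $O(1/S)$ after time $S$, and so are the remaining losses. The rescaled losses therefore converge locally uniformly to the continuous losses of the limit rules, and DP passes to the limit. ∎

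From now on $L$ denotes the Lipschitz constant of these rules.

**Lemma 6.** *Consider the dynamics $(X,Y)'=(-a,-g)$ with control $a\ge0$ and running loss $\ell+a^2+ac$, where $g,\ell,c$ are locally Lipschitz. Suppose that $W$ satisfies DP, with equality for a locally Lipschitz rule $q$. Then $W$ is $C^1$ where $q,g>0$, with $W_X=2q+c$ and $gW_Y=\ell-q^2$.*

*Proof.* Take points $P,P'$ at a small distance $h$. Follow $q$ from $P$ for time $Ch$, reaching $P''$. For large $C$, both coordinates of $P'-P''$ are positive and comparable to $h$. The player can then travel along the segment from $P'$ to $P''$ at a bounded rate, in time $O(h)$. So $W(P')\le W(P)+O(h)$, and $W$ is locally Lipschitz.

At a point of differentiability, DP gives $\ell+a^2+ac-aW_X-gW_Y\ge0$ for all $a\ge0$, with equality at $a=q>0$. This yields both formulas almost everywhere. Their right sides are continuous, so they hold everywhere. ∎

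By Lemma 6, equations (5) hold almost everywhere on the set where $q_1,q_2>0$.

### B. The Solution Near the Axis $X=0$

Put $k=1-\varepsilon/2$.

**Lemma 7.** *As $X/Y\to0$, uniformly in $Y$, we have $q_1/\sqrt X\to\sqrt k$ and $(q_2-\sqrt Y)/\sqrt X\to-\sqrt k/2$.*

*Proof.* *Step 1: an integral bound.* On $X=0$, seller 2's loss is $\frac43Y^{3/2}+\varepsilon\int(a_2-\sqrt Y)^2$. So $q_2(0,Y)=\sqrt Y$, and $|q_2-\sqrt Y|\le L\sqrt X$ everywhere.

Define
$$\Omega_1=F-X\sqrt Y,\qquad \Omega_2=\big(H-\tfrac43Y^{3/2}\big)/\varepsilon-X\sqrt Y .$$
These satisfy DP with the running losses
$$\begin{aligned}\ell_1&=X+a_1^2+a_1(a_2-\sqrt Y)-\varepsilon Xa_2/(2\sqrt Y),\\ \ell_2&=(a_2-\sqrt Y)^2+a_1(a_2-\sqrt Y)-\varepsilon Xa_2/(2\sqrt Y),\end{aligned}$$
where the last terms are zero when $Y=0$. Selling out at the constant rate $\sqrt X$ shows that $\Omega_1\le CX^{3/2}$.

Consider an equilibrium path starting with stock $X_0$. Let $S\le\infty$ be the first time at which $\sqrt Y\le L\sqrt X/k$. Before $S$ we have $\ell_1\ge kX/2-Lq_1\sqrt X$, and $\int q_1\sqrt X\le\frac23X_0^{3/2}$. Also $\Omega_1(S)\ge\int_S^\infty X-(L/k)X_0^{3/2}$. Together these give
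$$\int_0^\infty X\,dt\le CX_0^{3/2}.\tag{16}$$
Since $|\ell_i|\le CX$ on equilibrium paths, it follows that $|\Omega_i|\le CX^{3/2}$.

*Step 2: a second limit.* All constants are unchanged by the scaling $(X,Y,q)\mapsto(h^2X,h^2Y,hq)$. It therefore suffices to consider a sequence of such equilibria at points $(h^2,1)$ with $h\to0$.

Put $X=h^2\xi$ and $Y=1-\varepsilon h\sigma$, and divide time by $h$. Along a subsequence, $q_1/h\to U$ and $(q_2-\sqrt Y)/h\to V$. Both limits are Lipschitz in $(\sigma,\sqrt\xi)$ and vanish at $\xi=0$.

In the limit, $\sigma$ advances at unit speed and $d\xi/d\sigma=-U$. By (16), the argument of Lemma 5 shows that the functions $\Omega_i/h^3$ converge locally uniformly and that DP passes to the limit.

A deviation $a_2=\sqrt Y+hb$, with $b$ a bounded function of time, does not change the limit path. Its limiting running loss is $b^2+Ub-\varepsilon\xi/2$. Hence $V=-U/2$.

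*Step 3: identifying $U$.* Seller 1's limiting running loss is $k\xi+a^2+aV$. By Lemma 6, where $U>0$ its value $W$ satisfies $W_\xi=3U/2$ and $W_\sigma=U^2-k\xi$. Therefore
$$U_\sigma-\tfrac43UU_\xi=-\tfrac23k\quad\text{almost everywhere on }\{U>0\}.$$

Since $|U_\xi|\le C/\sqrt\xi$, the function $U$ decreases in $\sigma$ wherever $0<U<c\sqrt\xi$. So if $U$ vanished at a point with $\xi>0$, it would vanish at that $\xi$ for all later $\sigma$. This contradicts (16). Thus $U>0$ for all $\xi>0$.

Along a curve $d\xi/d\sigma=-4U/3$, the function $U$ falls at the rate $2k/3$, and $U^2-k\xi$ is constant. The curve must reach $\xi=0$ in finite time, and there $U=0$. So $U=\sqrt{k\xi}$. This identifies every subsequential limit. ∎

Use the coordinates $r=\sqrt{X/Y}$ and $s=\log\sqrt Y$, and let $\theta=r\partial_r$. Write $q_1=\sqrt X\,u$ and $q_2=\sqrt Y\,v$.

**Lemma 8.** *For some $r_1>0$, $q=q^0$ on the sector $r\le r_1$.*

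*Proof.* Let $b=(1-v^2)/(ru)$ and $u_0=\sqrt k$. By Lemma 7, $z=(u,b)$ tends to $z_0=(u_0,1)$ as $r\to0$, uniformly in $s$. The same is true for $q^0$. Equations (5) read
$$(2+\theta)\frac{1-u^2}{v}=\varepsilon(1+\partial_s-\theta)(2ru+v),\qquad \theta(2v+ru)=\varepsilon r^2(1+\partial_s-\theta)b .$$
Substitute $v=\sqrt{1-rub}$ and divide the second equation by $r$. This gives
$$\theta z+r\,\mathsf M(r,z)z_s=g(r,z),$$
with coefficients analytic near $(0,z_0)$ and $g(0,z_0)=0$.

Freeze $\mathsf M$ and linearize $g$ in $z$ at that point. In the variables $\zeta_1=\delta b$ and $\zeta_2=\delta u+u_0\,\delta b$, the result is
$$\Big(\theta+\frac{\varepsilon r}{u_0}\partial_s\Big)\zeta_1=-\zeta_1,\qquad \Big(\theta+\frac{3\varepsilon r}{4u_0}\partial_s\Big)\zeta_2=-2\zeta_2+u_0\zeta_1 .$$
The two speeds differ. So the nonlinear system has smooth local Riemann invariants $\zeta_j(r,z)$ with these differentials at $(0,z_0)$.

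Let $e_j$ be the difference between the values of $\zeta_j$ for $q$ and for $q^0$. The values for $q^0$ do not depend on $s$. Hence, along the first and second characteristics of $q$ respectively,
$$r\frac{de_1}{dr}=-e_1+o(1)|e|,\qquad r\frac{de_2}{dr}=-2e_2+u_0e_1+o(1)|e| .$$
Here $o(1)$ tends to zero uniformly as $r\to0$.

The characteristics have bounded slope, so they extend back to $r=0$. Let $\bar e$ be the supremum of $|e|$ over $r\le r_1$. Integrating with the factors $r$ and $r^2$ gives $|e_1|\le o(1)\bar e$ and then $|e_2|\le o(1)\bar e$. Thus $\bar e=0$ for small $r_1$. ∎

### C. Continuation to the Whole Quadrant

**Lemma 9.** *If $q=q^0$ for $r\le r_1$, where $0<r_1<\infty$, then $q=q^0$ on a strictly larger sector.*

*Proof.* On a strip around $r=r_1$, the pair $(u,v)$ is Lipschitz in $(r,s)$ with a uniform constant. On a thin strip it is therefore close to the self-similar pair, and (5) holds. Since $\Gamma>0$, we can solve (5) for the $r$-derivatives.

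Let $e$ be the difference of the two pairs, divided by $\cosh s$. Because $\partial_s(u,v)$ is bounded,
$$|e_r-\mathsf M_0(r)e_s|\le C|e| .$$
Here $\mathsf M_0$ is the coefficient matrix along $q^0$. Its discriminant is a positive multiple of $\Theta$, whose zeros are simple. A scalar value of $\mathsf M_0$ would give a multiple zero, so $\mathsf M_0$ is nowhere scalar.

A smooth change of basis and an $r$-dependent shift of $s$ now reduce $\mathsf M_0$ locally to $\left(\begin{smallmatrix}0&1\\ d(r)&0\end{smallmatrix}\right)$. By Lemma 3, $d'<0$ wherever $d=0$. If $d(r_1)\ne0$, rescaling $r$ and one component makes $d=\pm1$. These changes only alter $C$.

Take the Fourier transform in $s$, with variable $\xi$. Multiply by $\exp(-\kappa r)$, and multiply the second component by $i$. The operator becomes
$$g_1=a'+\kappa a-\xi b,\qquad g_2=b'+\kappa b+\xi d\,a .$$
We claim that, on a sufficiently short interval $I$ around $r_1$ and for all large $\kappa$,
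$$\|(a,b)\|\le\frac1{2C}\|(g_1,g_2)\|\tag{17}$$
in $L^2(I)$, for all $\xi$ and all compactly supported $a,b$. We may take $a,b$ real. There are three cases.

*Case $d=1$.* Multiply by $a$ and $b$ and integrate. This gives $\kappa\|(a,b)\|\le\|g\|$.

*Case $d=-1$.* We have $(a\pm b)'+(\kappa\mp\xi)(a\pm b)=g_1\pm g_2$. So $\|(a\pm b)'\|\le\|g_1\pm g_2\|$, and Poincaré's inequality gives $\|(a,b)\|\le|I|\,\|g\|$.

*Case $d(r_1)=0$.* Choose $I$ so that $d'\le-c<0$ and $|d|\le\rho^2$, with $c$ fixed and $\rho$ small.

If $|\xi|\rho\le\kappa/2$, use the bounds
$$\kappa\|a\|\le\|g_1\|+|\xi|\,\|b\|,\qquad \kappa\|b\|\le\|g_2\|+|\xi|\rho^2\|a\| .$$
They give $\rho\|a\|+\|b\|\le4\|g\|/\kappa$.

Otherwise put $\nu=\kappa/\xi$, so that $|\nu|<2\rho$. Multiply $g_1$ by $(d+2\nu^2)a-\nu b$ and $g_2$ by $b-\nu a$. Adding and integrating gives
$$\int\Big[2\kappa(b-\nu a)^2-\tfrac12d'a^2\Big]=\int\Big[(d+\nu^2)a\,g_1+(b-\nu a)(g_2-\nu g_1)\Big].$$
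Hence $\|(a,b)\|\le C'(\rho^2+\kappa^{-1/2})\|g\|$, with $C'$ depending only on $c$. This proves (17).

Now multiply $e$ by a cutoff that equals $1$ for $r\le r_2$ and vanishes near the right end of $I$, where $r_2>r_1$. Apply (17) and Plancherel's theorem, and absorb the term $C|e|$. The weighted norm of the product is then $O(\exp(-\kappa r_2))$. Letting $\kappa\to\infty$ gives $e=0$ for $r<r_2$. ∎

*Proof of Theorem 1(b).* By Lemmas 8 and 9 and continuity, $q=q^0$ on the open quadrant. By Lemma 3, $q_2(1,Y)$ has a positive limit as $Y\downarrow0$. But Lemma 5 gives $q_2(1,Y)\le L\sqrt Y$. This is a contradiction. ∎

## VI. Extension and Comparison

### A. Exponential Discounting

In the exhaustible-resource duopoly, seller $i$ earns $\int_0^\infty e^{-\rho_it}(1-a_1-a_2)a_i\,dt$, with $\rho_i>0$. Regular feedback equilibria are defined as before, with $T=\infty$.

**Theorem 2.** *If $\rho_1>2\rho_2$, a stationary regular feedback equilibrium exists for all sufficiently small $Q_1,Q_2$. There is an $\eta'>0$ such that, if $2-\eta'<\rho_1/\rho_2<2$, no regular feedback equilibrium exists for any $Q_1,Q_2>0$.*

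*Proof.* Put $\varepsilon=\rho_2/\rho_1$, $X=\rho_1x$ and $Y=\rho_2y$. Integration by parts gives the running losses $e^{-\rho_1t}[X+a_1(a_1+a_2)]$ and $e^{-\rho_2t}[Y+a_2(a_1+a_2)]$. The rescaling in Lemma 5, with $1/\rho_i$ in place of $w_i$, leads to the same limit game. So Section V proves the second statement.

For the first statement, let $F$ and $H=M+\varepsilon G$ be $\rho_1$ and $\rho_2$ times the current-value losses. The first-order conditions in (13) are unchanged. The other two equations become
$$X-F-q_1^2-\varepsilon q_2F_Y=0,\qquad Y-H-q_2^2-q_1G_X=0 .$$
The monopoly rule now has $\Lambda(0)=0$ and $\Lambda'(m)=2m/(1-2m)$. This changes only terms of order $m$ in (14), so Lemma 4 holds with $\varepsilon$ fixed.

Beyond the boundary put $q_2=0$. The equations there are solved by
$$X=\Lambda(q_1)+D(Y),\qquad F=X-q_1^2,\qquad H=Y-R(Y)(1-2q_1)^\varepsilon .$$
Matching at the boundary gives $D=O(Y^{3/2})$ and $R=Y+O(Y^{3/2})$, both analytic in $\sqrt Y$. As before, the matching is $C^1$ and the rules are regular. Differentiation gives
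$$1-H_Y=(1-2q_1)^\varepsilon\big(R'+\varepsilon RD'/q_1\big).$$
The ratio $(1-H_Y)/(1-q_1)$ equals $1$ on the boundary. Its logarithmic derivative in $q_1$ is $1-2\varepsilon+O(q_1+\sqrt Y)$, which is positive for small stocks. So $H_Y\le q_1$, and waiting is optimal. The verification in Section IV-C applies, since the losses are bounded and discounted. ∎

### B. Comparison with the Open-Loop Solution

Consider an open-loop equilibrium of the limit game in which both sellers lease and seller 1 sells out first. The first-order conditions make $2q_1+q_2$ fall at rate $1$ and $q_1+2q_2$ fall at rate $\varepsilon$. So $q_1$ falls to zero at rate $(2-\varepsilon)/3$, and
$$q_1^2=\tfrac43(1-\varepsilon/2)X .$$
The feedback solution $q^0$ has $q_1^2\sim(1-\varepsilon/2)X$ as $X/Y\to0$. Near its sellout, seller 1 therefore leases at only $\sqrt3/2$ times the open-loop rate, whatever the value of $\varepsilon$. The two concepts differ at leading order, even for very small stocks.

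## VII. Conclusions

In continuous-time spectrum leasing with two sellers and a linear price, the lengths of the two epochs determine whether a regular feedback equilibrium can exist. If Epoch III is longer, the later seller is willing to wait while its rival's stock is large, and an equilibrium exists when its own stock is small. If Epoch III has positive length but is shorter, the play near the earlier seller's sellout determines the small-stock solution everywhere, and that solution is infeasible.

The results do not cover the boundary case $E=T$, large stocks of the later seller when $E>T$, or uniqueness. The nonexistence theorem does not exclude irregular, randomized or history-dependent strategies.
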